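\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Release}{\mathrm{Release}}
\newcommand{\Learn}{\mathrm{Learn}}
\newcommand{\Witness}{\mathrm{Witness}}
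\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Private Correlation Clustering on General Graphs\\ with Optimal Additive Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Correlation clustering groups individuals according to pairwise evidence that they are alike or unlike. We study it on arbitrary weighted signed graphs under edge differential privacy. We give a polynomial-time $\eps$-differentially private algorithm whose expected cost is $O(\log n)\cdot\OPT+O(n\log n/\eps)$. The best previous additive error of an efficient algorithm on general graphs was $\tilde O(n^{1.5})$, under approximate privacy. Near-linear error was known for unweighted complete graphs. Our additive error is optimal up to a constant factor, and our ratio has the same order as the best known non-private ratio.
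\end{abstract}

\section{Introduction}

Correlation clustering \cite{BBC04} is a basic model for grouping objects from pairwise comparisons. Its input is a weighted graph on $n$ nodes. A positive edge asks that its endpoints be placed together, and a negative edge asks that they be separated. In the Minimum Disagreement (MinDis) problem, the cost of a partition is the total weight of the requests it denies. On general graphs the best known polynomial-time ratio is $O(\log n)$ \cite{CGW05,DEFI06}, and every constant ratio is hard under the Unique Games Conjecture \cite{CKKRS06}.

The edges often record relationships between people, so it is natural to require the partition to be differentially private (DP) \cite{DMNS06}. Bun, Eli\'a\v{s} and Kulkarni \cite{BEK21} introduced this problem. They noted that the exponential mechanism \cite{MT07} has additive error $O(n\log n/\eps)$ in exponential time. They gave an efficient algorithm with error $\tilde O(n^{1.75})$, and conjectured that the error of the exponential mechanism can be matched efficiently. Liu \cite{Liu22} lowered the error to $\tilde O(n^{1.5})$ on general graphs, and to $\tilde O(n\sqrt{\Delta^*})$ on unweighted complete graphs of maximum positive degree $\Delta^*$.

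Later work brought the error on unweighted complete graphs down to $\tilde O(n)$ \cite{CFL22,EKK26}. To our knowledge, the exponent $1.5$ for general graphs has not been improved. This paper closes that gap.

\subsection{Our Contributions}

\begin{theorem}[Informal; see Theorem~\ref{thm:main}]
\label{thm:informal}
For $0<\eps\le1$, there is an efficient $\eps$-DP algorithm which, on every weighted signed graph, achieves
\[
\E[\mathrm{MinDis}]\le O(\log n)\cdot\OPT+O(n\log n/\eps).
\]
\end{theorem}

The presence, sign and weight of every edge are private, and the weights need not be bounded. The general-graph theorem of \cite{Liu22} is $(\eps,\delta)$-DP and has the same ratio. Its additive error is $O(\sqrt{mn/\eps}\log^2(n/\delta))$, where $m$ is the total weight. Every clustering costs at most $m$, and $\min\{m,n\log n/\eps\}\le\sqrt{mn\log n/\eps}$. So Theorem~\ref{thm:informal} improves that bound for every $m$, and it does so with $\delta=0$.

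The additive term cannot be improved. Fan and Zou \cite{FZ26} show that, for fixed $\eps$ and $\delta\le n^{-2}$, error $\Omega(n\log n/\eps)$ is necessary even when $\OPT=0$. Proposition~\ref{prop:lower} records a short version of this bound for weighted graphs that is uniform in $\eps$. Table~\ref{tab} compares the upper bounds. On unweighted complete graphs, the specialized algorithms still have a better ratio than ours.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
Reference & Graphs & Privacy & Ratio & Additive error\\
\hline
\cite{Liu22} & unweighted complete & approximate & $O(1)$ & $\tilde O(n\sqrt{\Delta^*})$\\
\cite{CFL22} & unweighted complete & approximate & $O(1)$ & $\tilde O(n)$\\
\cite{EKK26} & unweighted complete & approximate & $1.387$ & $\tilde O(n)$\\
\hline
\cite{BEK21} & general, $m=O(n^2)$ & approximate & $O(\log n)$ & $\tilde O(n^{1.75})$\\
\cite{Liu22} & general, $m=O(n^2)$ & approximate & $O(\log n)$ & $\tilde O(n^{1.5})$\\
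Theorem~\ref{thm:main} & general, any weights & pure & $O(\log n)$ & $O(n\log n)$\\
\hline
\end{tabular}
\caption{Efficient private algorithms for MinDis, for constant $\eps$ and inverse-polynomial $\delta$.}
\label{tab}
\end{table}

\subsection{Our Techniques}

The algorithms of \cite{BEK21,Liu22} release synthetic copies of the positive and negative graphs with purely additive cut error. This kind of release needs error about $n^{1.5}$ \cite{EKKL20}. Near-linear error is possible if cuts may also have relative error $\gamma$ \cite{EKK26,LM26}, but that does not suffice here. The negative weight \emph{inside} the clusters is the total negative weight minus the weight that is cut. Its error can therefore be a $\gamma$ fraction of all the negative weight, even when $\OPT=0$.

\paragraph{Sampling edge lengths.}
We never release the negative graph. We replace the positive graph by a private graph $H$ with $O(n)$ edges. The usual metric relaxation of MinDis then becomes a convex problem in only $O(n)$ variables, the lengths of the edges of $H$. Its objective has bounded sensitivity in the negative weights. The exponential mechanism solves it efficiently with error $O(n/\eps)$, and a low-diameter decomposition rounds the solution.

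Rounding multiplies by $\log n$ any amount by which $H$ overestimates the optimal clustering. Underestimates are not multiplied. So we need $H$ to overestimate by only $O(n/\eps)$, while it may underestimate by $O(n\log n/\eps)$. We first achieve error $O(n\log n/\eps)$ in both directions and then prune the result. Two further ideas give the first step under pure privacy.

\paragraph{Geometric convergence of multiplicative weights.}
Like \cite{EKKL20,EKK26,LM26}, we run private multiplicative weights \cite{HR10} against a semidefinite relaxation of the cut queries. In the usual entropy analysis, the number of updates grows with the ratio of the total weight to the target error. We show that $O(\gamma^{-2}\log n)$ updates shrink the \emph{current} additive error by a constant factor, provided the relative tolerance grows by $1+O(\gamma)$. The reason is that a smooth truncation of the accumulated updates is again a multiple of a query. Early phases have large error and cost little privacy, so they can afford a small $\gamma$. Both the privacy costs and the tolerances then sum geometrically.

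\paragraph{A witness with pointwise privacy loss.}
Each update needs a vector $x$ on which an indefinite quadratic form $M$ is large. The works above draw a Gaussian vector from the optimum of a regularized semidefinite program, which gives approximate privacy. We instead draw a hidden dual solution $D\succ M$ from a log-concave distribution and release $x=(D-M)^{-1}z$, where $z$ is Laplace noise. The privacy loss on a pair $uv$ is bounded in terms of the public quantity $|x_u|+|x_v|$. We can therefore discard the rare runs that lose too much.

\subsection{More Related Work}

The additive error of efficient cut release with relative error was reduced to $n^{5/4+o(1)}$ in \cite{ACD25}, to $n^{13/12+o(1)}$ for unweighted graphs in \cite{FLP26}, to $\tilde O(n)$ by Eli\'a\v{s} et al.\ \cite{EKK26}, and to $O(n\log n)$ by Liu and Meng \cite{LM26}. These results use approximate privacy. The last two are the closest to Section~\ref{sec:positive}. The first follows \cite{GGK25} in retiring portions of the graph, and the second splits the graph by degree. We take from them the semidefinite error measure and the separate release of heavy edges. Updating from a single random vector appears in \cite{EKKL20,LM26}.

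Several other ingredients have precedents. The exponential mechanism for convex objectives is analyzed in \cite{BST14}. Solving a linear system with a noisy right-hand side is a form of objective perturbation \cite{CMS11}. Absorbing an edge change by shifting random variables at its endpoints is the idea of \cite{DMN23,CDFZ26}. Our barrier function is a relative of the potential $\tr A^{-1}$ of \cite{BSS12}, and our per-node privacy budget is in the spirit of \cite{FZ21}.

\subsection{Outline}

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:positive} constructs the sparse substitute for the positive graph. Section~\ref{sec:general} gives the clustering algorithm and proves the main theorem. The appendices state the standard tools we cite and give the deferred proofs.

\section{Preliminaries}
\label{sec:prel}

Throughout, $V=[n]$ is public, $n\ge2$, $0<\eps\le1$ and $P=\binom V2$. Products, quotients, inequalities and scalar functions of vectors in $\R^P$ are taken coordinatewise, and $s_+=\max\{s,0\}$. All implicit constants are absolute.

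\begin{definition}[Correlation clustering]
A signed graph $G$ is a vector $w\in\R^P$, with positive part $w^+=w_+$ and negative part $w^-=(-w)_+$. For a partition $\C$ of $V$, let $\chi_\C\in\{0,1\}^P$ indicate the pairs that $\C$ separates. The disagreement of $\C$ is
\[
\dis(\C,G)=\ip{w^+}{\chi_\C}+\ip{w^-}{1-\chi_\C}.
\]
From now on, $\OPT$ denotes a partition of minimum disagreement.
\end{definition}

\begin{definition}[Neighboring graphs and differential privacy]
As in \cite{BEK21,Liu22}, graphs $G,G'$ are neighboring if $\|w-w'\|_1\le2$. An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(G)\in\mathcal O]\le \ee^\eps\Pr[\mathcal A(G')\in\mathcal O]+\delta$ for all neighboring $G,G'$ and all events $\mathcal O$. It is $\eps$-DP if this holds with $\delta=0$.
\end{definition}

Note that $\|w^+-w'^+\|_1+\|w^--w'^-\|_1=\|w-w'\|_1$. As in \cite{EKK26}, we measure running time in the real RAM model, with elementary functions and exact samples from standard one-dimensional distributions.

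Let $\one_u$ be the $u$-th unit vector, and put $b_{uv}=\one_u-\one_v$. The Laplacian of $a\in\R^P$ is $L_a=\sum_e a_eb_eb_e^\top$. For $X\succeq0$, define the vector of squared distances $\sq(X)\in\R^P_{\ge0}$ by $\sq(X)_e=b_e^\top Xb_e$. Then $\ip a{\sq(X)}=\tr(L_aX)$.

\begin{definition}[Gap]
Let $\Q=\{\sq(X):X\succeq0,\ X_{uu}\le1\text{ for all }u\}$, and let $\gap(a)=\max_{q\in\Q}\ip aq$.
\end{definition}

\begin{fact}
\label{fact:gap}
The function $\gap$ is nonnegative, subadditive and positively homogeneous. Moreover:
\begin{enumerate}
\item[(a)] $\gap(a)\le\gap(a')$ if $L_a\preceq L_{a'}$, and in particular if $a\le a'$. Also $\gap(a)\le4\|a\|_1$.
\item[(b)] $\ip a{\chi_\C}\le\gap(a)$ for every partition $\C$.
\item[(c)] $\gap(a)=\min\{\|d\|_1:d\in\R^n_{\ge0},\ L_a\preceq\diag(d)\}$.
\item[(d)] The vector $s$ with $s_u=2\sum_{e\ni u}|a_e|$ satisfies $\pm L_a\preceq\diag(s)$ and $\|s\|_1=4\|a\|_1$.
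\end{enumerate}
\end{fact}
\begin{proof}
The first sentence and (a) follow from the definition and $0\in\Q\subseteq[0,4]^P$. For (b), take $X_{uv}=1/2$ when $u,v$ share a cluster and $X_{uv}=0$ otherwise. Part (c) is semidefinite duality, as both programs are strictly feasible. Part (d) follows from $b_{uv}b_{uv}^\top\preceq2(\one_u\one_u^\top+\one_v\one_v^\top)$.
\end{proof}

We say that $q\in\R^P_{\ge0}$ has \emph{negative type} if the matrix $(\exp(-\tau q_{uv}))_{u,v}$, with $q_{uu}=0$, is positive semidefinite for every $\tau>0$. For $R>0$, define the smooth truncation
\[
\phi_R(s)=R(1-\ee^{-s/R}).
\]
The following properties go back to Schoenberg \cite{Sch38}.

\begin{fact}
\label{fact:trunc}
Every $\sq(X)$ with $X\succeq0$ has negative type. Negative type is preserved by sums, positive multiples and the map $q\mapsto\ln(1+q)$. If $q$ has negative type, then $\ip a{\phi_R(q)}\le R\gap(a)$ for all $a\in\R^P$.
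\end{fact}
\begin{proof}
The first claim says that the Gaussian kernel is positive semidefinite. Multiples are immediate, and sums follow from the Schur product theorem. For the logarithm, use $(1+s)^{-\tau}=\E\,\ee^{-\Gamma s}$, where $\Gamma$ is a gamma variable of shape $\tau$. Finally, $X_{uv}=\exp(-q_{uv}/R)$ is positive semidefinite with unit diagonal, and $\phi_R(q)=\frac R2\sq(X)$.
\end{proof}

We also use a well-known bound for log-concave densities. Its proof is in Appendix~\ref{app:gibbs}.

\begin{lemma}
\label{lem:gibbs}
Let $f:\R^N\to[0,\infty]$ be convex, with $0<\int\ee^{-f}<\infty$. If $y$ has density proportional to $\ee^{-f}$, then $\E f(y)\le\inf f+N$.
\end{lemma}

\section{Positive Graph}
\label{sec:positive}

This section builds a sparse substitute for $w^+$. Until Section~\ref{sec:time}, we assume that log-concave densities are sampled exactly. We rescale $\eps$ by a constant at the very end.

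\begin{theorem}
\label{thm:release}
Algorithm~\ref{alg:release} is $194\eps$-DP. It outputs $H\in\R^P_{\ge0}$ with at most $36n$ nonzero entries, and
\[
\E\gap(H-12w^+)=O(n/\eps),\qquad \E\gap(w^+-2H)=O(n\log n/\eps).
\]
\end{theorem}

The algorithm has two subroutines, $\Learn$ and $\Witness$. The latter uses the following barrier on symmetric matrices:
\[
\Phi(A)=\prod_{v\in V}\big(1-(A^{-1})_{vv}\big)_+\quad\text{if }A\succ0,\qquad\qquad \Phi(A)=0\quad\text{otherwise}.
\]
The map $A\mapsto(A^{-1})_{vv}$ is convex and nonincreasing in the Loewner order. Hence $\Phi$ is log-concave and nondecreasing. We fix
\[
\lambda=4\ln n/\eps .
\]

\begin{algorithm}[ht]
\caption{$\Release(w^+)$}
\label{alg:release}
\begin{algorithmic}[1]
\STATE $\hat w\leftarrow(w^++\nu-\lambda/2)_+$, where the $\nu_e\sim\Lap(2/\eps)$ are independent \label{ln:heavy}
\STATE $h\leftarrow\Learn(g)$, where $g=\min\{w^+,\lambda\}$
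\STATE Compute $\bar H\ge0$ with support $\bar E$, such that $|\bar E|\le36n$ and $L_{h+\hat w}\preceq L_{\bar H}\preceq2L_{h+\hat w}$ (Theorem~\ref{thm:bss})
\STATE Sample $(\theta,d)\in[0,1]^{\bar E}\times\R^n_{\ge0}$ with density proportional to $\ee^{-f}$, where \label{ln:prune}
\[
f(\theta,d)=\begin{cases}\|d\|_1+\frac{\eps}{\ln n}\|\bar H-\theta\bar H\|_1&\text{if }\eps L_{\theta\bar H-12w^+}\preceq\diag(d),\\ \infty&\text{otherwise}\end{cases}
\]
\STATE {\bf Output:} $H=\theta\bar H$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Learn(g)$, for $g\in[0,\lambda]^P$}
\label{alg:learn}
\begin{algorithmic}[1]
\STATE $h\leftarrow0$, \ $K\leftarrow1$, \ $J\leftarrow\lceil\log_{16}n\rceil$
\FOR{phase $j=J,J-1,\dots,1$}
\STATE $\gamma\leftarrow2^{-j-2}$, \ $\eta\leftarrow\gamma/288$, \ $R\leftarrow2\ln n/\gamma$, \ $T\leftarrow\lceil1056R/\eta\rceil$, \ $\rho\leftarrow2^{-j}\eps/(640T)$
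\STATE $\kappa\leftarrow K(1+\gamma)/(1-\gamma)$, \ $h_0\leftarrow h+\lambda/n$
\FOR{$t=0,\dots,T-1$}
\STATE $q_t\leftarrow\sq(xx^\top)$, where $x\leftarrow\Witness(h_t-\kappa g,\rho)$
\STATE $r_t\leftarrow\sq(xx^\top)$, where $x\leftarrow\Witness(g/\kappa-h_t,\rho)$
\STATE $h_{t+1}\leftarrow h_t\,(1+\eta r_t)/(1+\eta q_t)$
\ENDFOR
\STATE $h\leftarrow\frac1T\sum_{t<T}h_t$, \ $K\leftarrow\kappa$
\ENDFOR
\STATE $S_u\leftarrow32\sum\rho\,(1+|x_u|)$ for each $u$, summing over all calls to $\Witness$; \ $\Lambda\leftarrow\max_uS_u$
\STATE If $\Lambda>\eps$, abort. Otherwise abort with probability $1/n$.
\STATE {\bf Output:} $0$ if aborted, and $h$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\Witness(a,\rho)$, for $a\in\R^P$ and $\rho>0$}
\label{alg:witness}
\begin{algorithmic}[1]
\STATE Sample $d\in\R^n_{\ge0}$ with density $\pi(d)\propto\ee^{-\|d\|_1}\Phi(A)$, where $A=\diag(d)-\rho L_a$
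\STATE Sample $z\in\R^n$ with independent $\Lap(1)$ coordinates
\STATE {\bf Output:} $x=A^{-1}z$
\end{algorithmic}
\end{algorithm}

The values of $\gamma$ in $\Learn$ are at most $1/8$ and sum to at most $1/4$. Since $\ln\frac{1+\gamma}{1-\gamma}\le\frac{16}7\gamma$ in this range, we always have
\begin{equation}
\label{eq:K}
1\le K\le\kappa\le\ee^{4/7}<2 .
\end{equation}
We analyze $\Witness$ first, and then prove the privacy and utility parts of Theorem~\ref{thm:release}.

\subsection{The Witness}

\begin{lemma}
\label{lem:witness}
Let $x=\Witness(a,\rho)$ and $q=\sq(xx^\top)$. For every $e\in P$ and $u\in V$:
\begin{enumerate}
\item[(i)] $\E\ip aq\ge\gap(a)/11-3n/\rho$;
\item[(ii)] $\E q_e\le8$ and $\E q_e^2\le288\,\E q_e$;
\item[(iii)] $\E\exp(s|x_u|)\le\exp(4s)$ for $0\le s\le1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $X=A^{-1}$ and $\sigma_u^2=\sum_vX_{uv}^2$. Let $\Omega=\{d\ge0:\Phi(A)>0\}$, and let $\partial_u$ be the derivative in $d_u$. On $\Omega$ we have $|X_{uv}|\le1$ for all $u,v$, and $A\succeq I/n$ because $\tr X\le n$. In particular, $\Phi$ vanishes near every singular matrix, so it is locally Lipschitz everywhere. From $\partial_uX=-X\one_u\one_u^\top X$ we get, on $\Omega$,
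\[
y_u:=\partial_u\ln\Phi=\sum_v\frac{X_{uv}^2}{1-X_{vv}}\ge\sigma_u^2,\qquad\text{and}\qquad \Phi\,y_u\le n .
\]
Let $F\ge0$ be a smooth function of $d$ on $\{A\succ0\}$ such that $F$ and $\partial_uF$ grow at most linearly on $\Omega$. The integral of $\partial_u(F\Phi\,\ee^{-\|d\|_1})$ over $d_u\in[0,\infty)$ is minus the value of $F\Phi\,\ee^{-\|d\|_1}$ at $d_u=0$. Hence
\begin{equation}
\label{eq:ibp}
\E[Fy_u]\le\E[F-\partial_uF],\qquad\text{with equality if $F$ vanishes at $d_u=0$.}
\end{equation}

\emph{Part (i).} Take $F=d_u$ in \eqref{eq:ibp} and sum over $u$. On $\Omega$ we have $\diag(d)\succeq\rho L_a$, so Fact~\ref{fact:gap}(c) gives
\begin{equation}
\label{eq:dy}
\E\sum_ud_uy_u=\E\|d\|_1-n\ge\rho\gap(a)-n .
\end{equation}
Next we replace $y_u$ by $\sigma_u^2$. Fix $v$ and put $\Psi_v(d)=\sum_ud_uX_{uv}^2$. For $d\in\Omega$, let $X'$ be the inverse matrix at $d+\one_v$. Then $X'\preceq X$, and the Sherman--Morrison formula gives $X'_{uv}=X_{uv}/(1+X_{vv})$ for all $u$. In particular $1-X'_{vv}\ge1/2$. Therefore
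\[
\Psi_v(d+\one_v)\ge\frac{\Psi_v(d)}4,\qquad \pi(d+\one_v)\ge\frac{\pi(d)}{2\ee\,(1-X_{vv})}.
\]
Multiplying these and integrating over $\Omega$ gives $\E\Psi_v\ge\frac1{8\ee}\E[\Psi_v/(1-X_{vv})]$. Sum over $v$ and use \eqref{eq:dy}:
\[
\E\sum_ud_u\sigma_u^2\ge\frac{\rho\gap(a)-n}{8\ee}.
\]
Given $d$, the vector $x$ has mean zero and covariance $2X^2$. So
\[
\rho\,\E[\ip aq\mid d]=2\tr\big((\diag(d)-A)X^2\big)=2\sum_ud_u\sigma_u^2-2\tr X .
\]
Part (i) follows from $\tr X\le n$ and $4\ee<11$.

\emph{Part (ii).} Let $e=uv$ and $F_e=\|Xb_e\|_2^2\le2\sigma_u^2+2\sigma_v^2$. We have $q_e=\ip{Xb_e}z^2$, and $\Lap(1)$ has second moment $2$ and fourth moment $24$. Thus
\[
\E[q_e\mid d]=2F_e,\qquad \E[q_e^2\mid d]\le24F_e^2 .
\]
Taking $F=1$ in \eqref{eq:ibp} gives $\E\sigma_u^2\le1$ for every $u$, so $\E q_e\le8$. Next, $\partial_u(Xb_e)=-(Xb_e)_u\,X\one_u$, which implies
\[
|\partial_uF_e|\le2\sigma_uF_e\le(2+\sigma_u^2/2)F_e .
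\]
So \eqref{eq:ibp} gives $\E[F_e\sigma_u^2]\le3\,\E F_e+\frac12\E[F_e\sigma_u^2]$, that is, $\E[F_e\sigma_u^2]\le6\,\E F_e$. The same holds for $v$. Hence $\E F_e^2\le24\,\E F_e$, and $\E q_e^2\le576\,\E F_e=288\,\E q_e$.

\emph{Part (iii).} Let $M(\tau)=\E\exp(\tau\sigma_u^2)$ for $0\le\tau<1/2$. We have $-\partial_u\sigma_u^2=2X_{uu}\sigma_u^2\le2\sigma_u^2$. So \eqref{eq:ibp} with $F=\exp(\tau\sigma_u^2)$ gives $M'(\tau)\le M(\tau)+2\tau M'(\tau)$. Integrating from $M(0)=1$ yields $M(\tau)\le(1-2\tau)^{-1/2}$. Also
\[
\E[\exp(\pm x_u/4)\mid d]=\prod_v(1-X_{uv}^2/16)^{-1}\le\exp(\sigma_u^2/8).
\]
Hence $\E\exp(|x_u|/4)\le2M(1/8)\le4/\sqrt3<\ee$. Jensen's inequality extends this to $0\le s\le1/4$.
\end{proof}

\subsection{Privacy Guarantee}

We begin with the privacy loss of one call to $\Witness$.

\begin{lemma}
\label{lem:loss}
Let $p_a$ be the density of $\Witness(a,\rho)$. For all $a,a'\in\R^P$ and $x\in\R^n$,
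\[
\ln\frac{p_a(x)}{p_{a'}(x)}\le4\rho\sum_{uv\in P}|a_{uv}-a'_{uv}|\,(2+|x_u|+|x_v|).
\]
\end{lemma}
\begin{proof}
Let $Z_a=\int_{d\ge0}\ee^{-\|d\|_1}\Phi(A)$. The change of variables $z=Ax$ gives
\[
Z_a\,p_a(x)=2^{-n}\int_{d\ge0}\ee^{-\|d\|_1}\,\Phi(A)\det(A)\,\ee^{-\|Ax\|_1}.
\]
Let $s$ be the vector of Fact~\ref{fact:gap}(d) for $\rho(a'-a)$, and put $B=\diag(s)-\rho L_{a'-a}\succeq0$. Replacing $(a,d)$ by $(a',d+s)$ replaces $A$ by $A+B$. Where $\Phi(A)>0$, this decreases neither $\Phi$ nor the determinant. Hence
\[
Z_{a'}\,p_{a'}(x)\ge\ee^{-\|s\|_1-\|Bx\|_1}Z_a\,p_a(x).
\]
The same shift with $a$ and $a'$ exchanged gives $Z_a\ge\ee^{-\|s\|_1}Z_{a'}$. So the log-ratio is at most $2\|s\|_1+\|Bx\|_1$. Finally, $\|s\|_1=4\rho\|a-a'\|_1$ and $\|Bx\|_1\le4\rho\sum_{uv}|a_{uv}-a'_{uv}|(|x_u|+|x_v|)$.
\end{proof}

\begin{lemma}
\label{lem:learnpriv}
$\Learn$ is $\eps$-DP with respect to inputs with $\|g-g'\|_1\le2$.
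\end{lemma}
\begin{proof}
Call the sequence of outputs of $\Witness$ the transcript. Each $h_t$ is determined by the part of the transcript that precedes it, and $\Lambda$ is determined by the whole transcript. By \eqref{eq:K}, for a fixed transcript, the first arguments of a call under $g$ and $g'$ differ by at most $2|g-g'|$ coordinatewise. By Lemma~\ref{lem:loss}, the log-ratio of the two transcript densities is at most
\begin{equation}
\label{eq:Lambda}
\frac14\sum_{uv\in P}|g_{uv}-g'_{uv}|(S_u+S_v)\le\Lambda .
\end{equation}

We now bound the tail of $\Lambda$ on an arbitrary input. Put $\mu=4\ln n/\eps$. The values of $\rho$ over all calls sum to at most $\eps/320$. Each satisfies $32\mu\rho\le1/4$, because $T\ge\ln n$. Applying Lemma~\ref{lem:witness}(iii) to each call, conditionally on the earlier ones, gives
\[
\E\,\ee^{\mu S_u}\le\exp(160\mu\cdot\eps/320)=n^2 .
\]
Thus $\E\,\ee^{\mu\Lambda}\le n^3$. Since $\mu\ge1/\eps$, we have $\Lambda\le\eps\,\ee^{\mu(\Lambda-\eps)}$ whenever $\Lambda>\eps$. Therefore
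\begin{equation}
\label{eq:tail}
\E[\Lambda\cdot\one\{\Lambda>\eps\}]\le\eps/n,\qquad \Pr[\Lambda>\eps]\le1/n .
\end{equation}

Consider the mechanism that outputs $\bot$ on abort and the transcript otherwise. The output of $\Learn$ is a function of its output. By \eqref{eq:Lambda}, the probability of an event not containing $\bot$ changes by a factor of at most $\ee^\eps$. For $\bot$, \eqref{eq:Lambda} and \eqref{eq:tail} give
\[
\Pr\nolimits_{g'}[\Lambda>\eps]\ge\E_g[\ee^{-\Lambda}\one\{\Lambda>\eps\}]\ge\Pr\nolimits_g[\Lambda>\eps]-\eps/n .
\]
Since $\Pr_{g'}[\bot]\ge1/n$, we conclude that $\Pr_g[\bot]\le\Pr_{g'}[\bot]+\eps/n\le\ee^\eps\Pr_{g'}[\bot]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}, privacy]
Line~\ref{ln:heavy} is $\eps$-DP by the Laplace mechanism. Capping the weights does not increase $\ell_1$ distances, so the call to $\Learn$ is $\eps$-DP. The graph $\bar H$ is a function of these two outputs.

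Fix $\bar H$ and two neighboring graphs. Let $s$ be the vector of Fact~\ref{fact:gap}(d) for $12\eps(w^+-w'^+)$, so that $\|s\|_1\le96\eps$. If $(\theta,d)$ satisfies the constraint in Line~\ref{ln:prune} for one graph, then $(\theta,d+s)$ satisfies it for the other. Hence the unnormalized marginal densities of $\theta$ are within a factor $\ee^{96\eps}$ of each other, and so are their integrals. Releasing $\theta$ is thus $192\eps$-DP. Basic composition gives $194\eps$.
\end{proof}

\subsection{Utility Analysis}

For $K\ge1$, we measure the additive error of $h$ at relative tolerance $K$ by
\[
\err_K(h)=\gap(h-Kg)+\gap(g/K-h).
\]
This is nonnegative, convex in $h$ and nonincreasing in $K$. The analysis of a phase rests on two scalar inequalities.

\begin{lemma}
\label{lem:scalar}
Let $\gamma>0$, $R\ge1/\gamma$, $K\ge1$, $K'=(1+\gamma)K$ and $\phi=\phi_R$. For all $s,t\ge0$,
\begin{align}
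\ee^{s-t}-1&\ge\phi(s)-(1+\gamma)\phi(t),\label{eq:s1}\\
s/K'-K't&\le\phi(s)/K-K'\phi(t)+(s-t-\gamma R)_+ .\label{eq:s2}
\end{align}
\end{lemma}
\begin{proof}
The function $\phi$ is concave, and $\phi'=1-\phi/R\in(0,1]$. If $s\ge t$, then $\ee^{s-t}-1\ge s-t\ge\phi(s)-\phi(t)$. If $s<t$, put $c=\min\{t-s,1\}$. Then $\ee^{s-t}-1\ge-c$, while $\phi(t)-\phi(s)\ge c\,\phi'(t)\ge c-\gamma\phi(t)$. This proves \eqref{eq:s1}.

For \eqref{eq:s2}, let $\psi(s)=s-\phi(s)$. It is nonnegative and convex, and $\psi'=\phi/R\in[0,1]$. Using $K'\ge1$ and then convexity,
\begin{align*}
\frac s{K'}-K't-\frac{\phi(s)}K+K'\phi(t)
&=\frac{\psi(s)-\gamma\phi(s)}{K'}-K'\psi(t)
\le\frac{\psi(s)-\psi(t)-\gamma\phi(s)}{K'}\\
&\le\frac{\psi'(s)}{K'}\,(s-t-\gamma R)\le(s-t-\gamma R)_+ .\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:phase}
Suppose a phase of $\Learn$ starts with $(h,K)$ and ends with $(\bar h,\kappa)$. Conditionally on the earlier phases,
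\[
\E\err_\kappa(\bar h)\le\tfrac1{16}\err_K(h)+O(\lambda n+n/\rho).
\]
\end{lemma}
\begin{proof}
Put $K'=(1+\gamma)K=(1-\gamma)\kappa$ and $\phi=\phi_R$. Define the accumulated updates
\[
U=\sum_{t<T}\ln(1+\eta r_t),\qquad W=\sum_{t<T}\ln(1+\eta q_t),
\]
so that $h_T=h_0\,\ee^{U-W}$. We bound the change in total weight, $\|h_T\|_1-\|h_0\|_1$, from both sides.

\emph{Upper bound.} Let $\E_t$ denote expectation given everything before step $t$. For $q,r\ge0$ we have $\frac{1+\eta r}{1+\eta q}-1\le\eta r-\eta q+\eta^2q^2$. Apply Lemma~\ref{lem:witness}(ii) with $288\eta=\gamma$, and then Lemma~\ref{lem:witness}(i):
\begin{align}
\E_t\|h_{t+1}\|_1-\|h_t\|_1
&\le\eta\,\E_t\ip{h_t}{r_t}-\eta(1-\gamma)\E_t\ip{h_t}{q_t}\notag\\
&\le\eta\,\E_t\ip g{r_t/\kappa-K'q_t}-\frac\eta{22}\err_\kappa(h_t)+\frac{6\eta n}\rho .\label{eq:step}
\end{align}
Coordinatewise, $\eta q_t\ge\ln(1+\eta q_t)$. Since $\ln(1+s)\ge s-s^2$ for $s\ge0$, Lemma~\ref{lem:witness}(ii) also gives $(1-\gamma)\E_t[\eta r_t]\le\E_t\ln(1+\eta r_t)$. Summing \eqref{eq:step} over $t$, we obtain
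\begin{equation}
\label{eq:upper}
\E\|h_T\|_1-\|h_0\|_1\le\E\ip g{U/K'-K'W}-\frac\eta{22}\sum_{t<T}\E\err_\kappa(h_t)+\frac{6\eta Tn}\rho .
\end{equation}

\emph{Lower bound.} By Fact~\ref{fact:trunc}, $U$ and $W$ have negative type. We apply \eqref{eq:s1}, the last part of Fact~\ref{fact:trunc} and \eqref{eq:s2}, in this order. For every outcome,
\begin{align}
\|h_T\|_1-\|h_0\|_1
&\ge\ip{h_0}{\phi(U)}-(1+\gamma)\ip{h_0}{\phi(W)}\notag\\
&\ge\ip g{\phi(U)/K-K'\phi(W)}-2R\err_K(h_0)\notag\\
&\ge\ip g{U/K'-K'W}-2R\err_K(h_0)-\ip g{(U-W-\gamma R)_+}.\label{eq:lower}
\end{align}
Now $(U-W-\gamma R)_+\le\ee^{U-W-\gamma R}=n^{-2}h_T/h_0$, and $g\le\lambda\le nh_0$. So the last inner product is at most $\|h_T\|_1/n$.

\emph{Combining the bounds.} The term $\ip g{U/K'-K'W}$ cancels between \eqref{eq:upper} and \eqref{eq:lower}. By convexity of $\err_\kappa$,
\begin{equation}
\label{eq:combined}
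\frac{\eta T}{22}\,\E\err_\kappa(\bar h)\le2R\err_K(h_0)+\frac{6\eta Tn}\rho+\frac{\E\|h_T\|_1}n .
\end{equation}
Fact~\ref{fact:gap}(b), applied to the partition into singletons, gives $\|h_0\|_1\le K\|g\|_1+\err_K(h_0)$. By \eqref{eq:step} and $\E_tr_t\le8$, each step adds at most $\eta(8\|g\|_1+6n/\rho)$ to the expected weight. Since $\|g\|_1\le\lambda n^2/2$ and $K\le2$,
\[
\E\|h_T\|_1/n\le\err_K(h_0)+\lambda n+\eta T(4\lambda n+6/\rho).
\]
Substitute this into \eqref{eq:combined}. As $R\ge1$ and $\eta T\ge1056R$,
\[
\E\err_\kappa(\bar h)\le\frac{66R}{\eta T}\err_K(h_0)+O(\lambda n+n/\rho)\le\frac{\err_K(h_0)}{16}+O(\lambda n+n/\rho).
\]
Finally, $\err_K(h_0)\le\err_K(h)+2\lambda n$ by Fact~\ref{fact:gap}(a).
\end{proof}

\begin{lemma}
\label{lem:learnutil}
The output $h$ of $\Learn$ satisfies $\E\err_2(h)=O(\lambda n)$.
\end{lemma}
\begin{proof}
The initial error is $\err_1(0)\le2\lambda n^2$. In phase $j$ we have $T=O(4^j\log n)$, so $1/\rho=O(8^j\lambda)$. By Lemma~\ref{lem:phase} and \eqref{eq:K}, the expectation of $\err_2$ after the last phase is at most
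\[
16^{-J}\cdot2\lambda n^2+\sum_{j=1}^J16^{-(j-1)}\,O(8^j\lambda n)=O(\lambda n).
\]
By \eqref{eq:tail}, the algorithm aborts with probability at most $2/n$. In that case the error is $\err_2(0)\le\lambda n^2$, which adds at most $2\lambda n$ to the expectation.
\end{proof}

It remains to analyze the pruning in Line~\ref{ln:prune}. The next lemma shows that an overestimate can be removed by deleting a comparable amount of weight.

\begin{lemma}
\label{lem:prune}
The function $f$ in Algorithm~\ref{alg:release} satisfies $\inf f\le\frac{2\eps}{\ln n}\gap(\bar H-6w^+)$.
\end{lemma}
\begin{proof}
Minimize over $d$ using Fact~\ref{fact:gap}(c), and then apply the minimax theorem:
\begin{align*}
\frac{\ln n}\eps\inf f
&=\min_{\theta\in[0,1]^{\bar E}}\ \max_{q\in(\ln n)\Q}\Big\{\ip{\bar H}{1-\theta}+\ip{\theta\bar H-12w^+}q\Big\}\\
&=\max_{q\in(\ln n)\Q}\Big\{\ip{\bar H}{\min\{1,q\}}-12\ip{w^+}q\Big\}.
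\end{align*}
We have $\min\{1,q\}\le2\phi_1(q)$ and $\phi_1(q)\le q$. So the last expression in braces is at most $2\ip{\bar H-6w^+}{\phi_1(q)}$. Fact~\ref{fact:trunc} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:release}, utility]
Let $\xi=(|\nu|-\lambda/2)_+$. Then $\E\xi_e=\frac2\eps\ee^{-\lambda\eps/4}=\frac2{\eps n}$, so $\E\|\xi\|_1\le n/\eps$. The definition of $\hat w$ gives
\[
w^+-g-\xi\le\hat w\le w^++\xi .
\]
Hence $h+\hat w-3w^+\le h-2g+\xi$ and $w^+-2(h+\hat w)\le g-2h+\xi$. Combining these with $L_{h+\hat w}\preceq L_{\bar H}\preceq2L_{h+\hat w}$ and Fact~\ref{fact:gap}(a),
\begin{equation}
\label{eq:Hbar}
\gap(\bar H-6w^+)+\gap(w^+-2\bar H)\le2\err_2(h)+12\|\xi\|_1 .
\end{equation}
By Lemma~\ref{lem:learnutil}, the right side has expectation $O(n\log n/\eps)$.

The function $f$ is convex and has at most $37n$ variables. Lemmas~\ref{lem:gibbs} and~\ref{lem:prune}, together with \eqref{eq:Hbar}, give $\E f(\theta,d)=O(n)$. By Fact~\ref{fact:gap}(c),
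\[
f(\theta,d)\ge\eps\gap(H-12w^+)+\frac\eps{\ln n}\|\bar H-H\|_1 .
\]
So $\E\gap(H-12w^+)=O(n/\eps)$ and $\E\|\bar H-H\|_1=O(n\log n/\eps)$. The remaining bound follows from \eqref{eq:Hbar} and $\gap(w^+-2H)\le\gap(w^+-2\bar H)+8\|\bar H-H\|_1$.
\end{proof}

\section{General Graph}
\label{sec:general}

We can now state and prove the main theorem.

\begin{theorem}
\label{thm:main}
For every $0<\eps\le1$, there is an $\eps$-DP algorithm that, given any weighted signed graph $G$ on $n\ge2$ nodes, outputs a partition $\C$ with
\[
\E\dis(\C,G)\le O(\log n)\cdot\dis(\OPT,G)+O\!\left(\frac{n\log n}\eps\right).
\]
Its expected running time is polynomial in $n$, $\log(1/\eps)$ and $\log(2+\|w\|_1)$.
\end{theorem}

Let $H$ be the output of $\Release$, and let $E_H$ be its support. For lengths $\ell\in[0,1]^{E_H}$, let $\dist_\ell(u,v)$ be the minimum of $1$ and the shortest-path distance in $(V,E_H)$. In particular, it equals $1$ if there is no path. Define
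\[
F(\ell)=\sum_{e\in E_H}H_e\ell_e+\sum_{uv\in P}w^-_{uv}\big(1-\dist_\ell(u,v)\big).
\]
Each $\dist_\ell(u,v)$ is a minimum of affine functions of $\ell$. Thus $F$ is convex, and it is nonnegative.

\begin{algorithm}[ht]
\caption{$\ALG$ for general graphs}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $H\leftarrow\Release(w^+)$
\STATE Sample $\ell\in[0,1]^{E_H}$ with density proportional to $\exp(-\eps F(\ell))$
\STATE {\bf Output:} the random partition of Theorem~\ref{thm:ldd} for the semimetric $\dist_\ell$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy Guarantee}

\begin{lemma}
\label{lem:algpriv}
$\ALG$ is $198\eps$-DP.
\end{lemma}
\begin{proof}
The first line is $194\eps$-DP. For fixed $H$ and $\ell$, the value $F(\ell)$ changes by at most $2$ between neighboring graphs. So the second line is $4\eps$-DP. The last line depends only on $E_H$ and $\ell$.
\end{proof}

\subsection{Utility Analysis}

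\begin{lemma}
\label{lem:algutil}
The output $\C$ of $\ALG$ satisfies $\E\dis(\C,G)\le O(\log n)\dis(\OPT,G)+O(n\log n/\eps)$.
\end{lemma}
\begin{proof}
Let $\ell^*$ be the restriction of $\chi_\OPT$ to $E_H$. A path between two different clusters of $\OPT$ contains an edge of length $1$, so $\dist_{\ell^*}\ge\chi_\OPT$. By Fact~\ref{fact:gap}(b),
\[
F(\ell^*)\le\ip H{\chi_\OPT}+\ip{w^-}{1-\chi_\OPT}\le12\dis(\OPT,G)+\gap(H-12w^+).
\]
Since $|E_H|\le36n$, Lemma~\ref{lem:gibbs} and Theorem~\ref{thm:release} give
\begin{equation}
\label{eq:F}
\E F(\ell)\le12\dis(\OPT,G)+O(n/\eps).
\end{equation}

Now fix $H$ and $\ell$. Two nodes in the same cluster of $\C$ are at distance at most $1/2$, so $1-\chi_\C\le2(1-\dist_\ell)$. Using Fact~\ref{fact:gap}(b) again,
\[
\dis(\C,G)\le\gap(w^+-2H)+2\ip H{\chi_\C}+2\ip{w^-}{1-\dist_\ell}.
\]
An edge $e=uv\in E_H$ is cut with probability $O(\log n)\dist_\ell(u,v)\le O(\log n)\,\ell_e$. Hence
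\[
\E[\dis(\C,G)\mid H,\ell]\le\gap(w^+-2H)+O(\log n)\,F(\ell).
\]
Take expectations and apply Theorem~\ref{thm:release} and \eqref{eq:F}.
\end{proof}

\subsection{Running Time}
\label{sec:time}

It remains to remove the assumption of exact sampling while keeping pure privacy. The next lemma is proved in Appendix~\ref{app:sim}.

\begin{lemma}
\label{lem:sim}
For every $0<\zeta<1/2$, the output of $\ALG$ can be sampled within total variation distance $\zeta$, on every input, in expected time polynomial in $n$, $\log(1/\eps)$, $\log(2+\|w\|_1)$ and $\log(1/\zeta)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We compute two partitions independently and choose between them privately.

With probability $n^{-2}$, let $\C_1$ be the partition induced by a uniformly random map $V\to[n]$. Otherwise, obtain $\C_1$ from Lemma~\ref{lem:sim} with $\zeta=\eps n^{-n-2}$. Compare this with the same mixture using the exact $\ALG$, which is $198\eps$-DP. Both mixtures give each partition probability at least $n^{-n-2}$, and their probabilities differ by at most $\zeta$. They are therefore within a factor $\ee^\eps$ of each other, so $\C_1$ is $200\eps$-DP. Also, $\C_1$ can be coupled to equal $\ALG(G)$ except with probability at most $2n^{-2}$.

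The weights are unbounded, so we need a second partition to cover this exception. Add independent $\Lap(2/\eps)$ noise to each $w_e$, and round to the nearest multiple of $1/\eps$. Let $\C_2$ be the output of the non-private $O(\log n)$-approximation \cite{DEFI06} on the resulting graph. This is $\eps$-DP. The perturbation changes the cost of every partition by at most its $\ell_1$ norm, so
\[
\E\dis(\C_2,G)\le O(\log n)\big(\dis(\OPT,G)+n^2/\eps\big).
\]

Output $\C=\C_1$ if $\dis(\C_1,G)-\dis(\C_2,G)+\Lap(4/\eps)\le0$, and $\C=\C_2$ otherwise. This comparison is $\eps$-DP. The cost of $\C$ exceeds the smaller of the two costs by at most the magnitude of the noise. By the coupling and the independence of $\C_2$,
\[
\E\dis(\C,G)\le\E\dis(\ALG(G),G)+2n^{-2}\,\E\dis(\C_2,G)+4/\eps .
\]
Lemma~\ref{lem:algutil} now gives the claimed cost. The whole procedure is $202\eps$-DP, so running it with $\eps/202$ in place of $\eps$ proves the theorem.
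\end{proof}

\appendix

\section{More Preliminaries}

The distribution $\Lap(b)$ has density $\ee^{-|x|/b}/(2b)$. Adding independent $\Lap(\Delta/\eps)$ noise to each coordinate of a function of $\ell_1$ sensitivity $\Delta$ is $\eps$-DP. Pure privacy parameters add under adaptive composition, and post-processing preserves them \cite{DMNS06}.

\begin{theorem}[Spectral sparsification, \cite{BSS12}]
\label{thm:bss}
Given $a\in\R^P_{\ge0}$, one can compute in deterministic polynomial time a vector $a'\in\R^P_{\ge0}$ with at most $36n$ nonzero entries such that $L_a\preceq L_{a'}\preceq2L_a$.
\end{theorem}

\begin{theorem}[Low-diameter decomposition, \cite{Bar96,CKR05}]
\label{thm:ldd}
Given a semimetric $\dist$ on $n$ points, one can sample in polynomial time a partition whose clusters have diameter at most $1/2$, and which separates each pair $u,v$ with probability $O(\log n)\dist(u,v)$.
\end{theorem}

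\begin{theorem}[Log-concave sampling, \cite{LV06}, with ellipsoid preprocessing \cite{GLS88}]
\label{thm:sample}
Let $f:\R^N\to[0,\infty]$ be convex and given by an evaluation oracle. Suppose we know a number $B\ge2$ and a unit cube such that $f\le B$ on the cube and $f(y)\ge\|y\|_1-B$ for all $y$. Then the density proportional to $\ee^{-f}$ can be sampled within total variation distance $\zeta$ using $\mathrm{poly}(N,\log B,\log(1/\zeta))$ oracle calls and operations.
\end{theorem}

The hypotheses supply the usual inner and outer radii. By convexity, the set $\{f\le\inf f+1\}$ contains a cube of side $\Omega(1/B)$. The set $\{f\le\inf f+t\}$ lies in the ball of radius $2B+t$ around the origin. We may assume that $f$ is finite at the returned point, since otherwise we can return the center of the cube.

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:gibbs}}
\label{app:gibbs}

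Fix $y_0$ with $f(y_0)<\infty$, and put $\tilde f=f-f(y_0)$. For $0<t<1$, convexity gives $\tilde f(y_0+t(y-y_0))\le t\tilde f(y)$. A change of variables then gives $\int\ee^{-t\tilde f}\le t^{-N}\int\ee^{-\tilde f}$. By Jensen's inequality,
\[
(1-t)\,\E\tilde f\le\ln\E\,\ee^{(1-t)\tilde f}\le N\ln(1/t).
\]
Letting $t\to1$ shows that $\E f\le f(y_0)+N$. Take the infimum over $y_0$. \qed

\subsection{Proof of Lemma~\ref{lem:sim}}
\label{app:sim}

The algorithm draws $O(4^J\log n)=O(\sqrt n\log n)$ log-concave samples, each in dimension $O(n)$. We divide the error $\zeta$ equally among them and apply Theorem~\ref{thm:sample} to each. There are three kinds of samples.
\begin{itemize}
\item In $\Witness$, the convex function is $\|d\|_1-\ln\Phi(A)\ge\|d\|_1$. Put $c=2\rho\|a\|_1+2$. On the cube $[c,c+1]^n$ we have $A\succeq2I$, so the function is at most $n(c+2)$.
\item In Line~\ref{ln:prune} of $\Release$, we have $f(\theta,d)\ge\|(\theta,d)\|_1-36n$. Put $c=2\eps\|\bar H\|_1$. On the cube $[0,1]^{\bar E}\times[c,c+1]^n$ the constraint holds, and $f\le n(c+1)+c$.
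\item In $\ALG$, the domain is a unit cube, and $0\le\eps F\le\eps(\|H\|_1+\|w\|_1)$ on it.
\end{itemize}
Each function can be evaluated in polynomial time by Gaussian elimination or shortest paths.

It remains to bound the weights that appear. Each call to $\Witness$ has $|(A^{-1})_{uv}|\le1$, so $\|x\|_\infty\le\|z\|_1$. An update therefore multiplies $\|h_t\|_1$ by at most $1+4\|z\|_1^2$, where $z$ is a fresh Laplace vector. Taking traces in the sparsifier guarantee gives $\|H\|_1\le\|\bar H\|_1\le2\|h+\hat w\|_1$. So in every call, each fixed moment of $\log B$ is polynomial in $n$, $\log(1/\eps)$ and $\log(2+\|w\|_1)$. All other steps take polynomial time. \qed

\subsection{Optimality of the Additive Error}

The following bound is included for completeness. Its proof is the hidden-witness argument of \cite{FZ26,LM26}, adapted to weighted signed graphs.

\begin{proposition}
\label{prop:lower}
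Let $n\ge24$, $0<\eps\le1$ and $0\le\delta\le\eps/n$. For every $(\eps,\delta)$-DP algorithm, there is a graph $G$ with $\dis(\OPT,G)=0$ on which its expected disagreement is $\Omega(n\log n/\eps)$.
\end{proposition}
\begin{proof}
Put $k=\lfloor n/2\rfloor$ and $t=\lfloor\ln(k/4)/\eps\rfloor\ge1$. Take $k$ left nodes and $k$ right nodes, and leave any remaining node isolated. Join every two right nodes by a negative edge of weight $2tk$. Join each left node to an independent, uniformly random right node, its \emph{partner}, by a positive edge of weight $2t$. The positive stars form a partition of cost zero.

Given the output, we guess that the partner of a left node $u$ is the first right node in its cluster, if there is one. If the edge at $u$ is deleted before the algorithm runs, the guess is correct with probability at most $1/k$. Restoring the edge takes $t$ neighboring steps. By group privacy, the guess on the true graph is correct with probability at most $\ee^{\eps t}(1/k+\delta/\eps)\le1/2$.

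If two right nodes share a cluster, the cost is at least $2tk$. Otherwise, every left node whose partner is not guessed correctly has its positive edge cut. In both cases the cost is at least $2t$ times the number of such nodes. The expected cost is thus at least $tk=\Omega(n\log n/\eps)$, and some fixed choice of partners attains this bound.
\end{proof}

\end{document}
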